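# Fair Submodular Subset Selection Beyond 1 − 1/e: Two Thresholds under a Cardinality Constraint, One under a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Submodular Maximization with Fair Representation* (SMFR), each of $d$ monotone submodular functions on $n$ items should receive a large share of its own optimum. If a feasible set gives all of them a share $\beta$, the algorithm of Fazzone, Wang and Bonchi lists a few sets, each exceeding the budget by a factor $O(\log d)$, one of which has share almost $(1-1/e)\beta$. We determine how far this can be improved in the value oracle model. No polynomial-time algorithm improves the constant $1-1/e$, even if the budget may be exceeded by a factor $d^{o(1)}$ and one feasible set is optimal for all objectives. Under a cardinality constraint, however, there is a second threshold,
$$\rho(\beta)=\beta\max\{\beta,\ 1-1/(e+\beta)\}.$$
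With a budget factor $\Theta(\log d)$, every fixed share strictly between the two thresholds is attained by a list computable in time $n^{O(\log d/\log\log d)}$. The order of this exponent is optimal on instances with $n$ polynomial in $d$. For $\beta<1$, fixed shares above $\rho(\beta)$ need time $2^{\Omega(d/\log d)}$ on such instances. Under a partition matroid, that exponential bound holds already above $(1-1/e)\beta$.

## 1 Introduction

A subset chosen on behalf of several groups is often judged by comparing what each group receives with what it could have obtained alone. This protects small groups, whose objectives would be swamped in a sum. For submodular objectives it also creates a difficulty, because the benchmarks are themselves hard to compute.

Formally, let $V$ be a set of $n$ items, and let $f,g_1,\dots,g_d:2^V\to\mathbb R_{\ge0}$ be normalized monotone submodular functions given by value oracles. The feasible sets are defined by a knapsack or a matroid. A cardinality constraint $|S|\le k$ is a special case of both. Write $\mathtt{OPT}_f$ and $\mathtt{OPT}_i>0$ for the maxima of $f$ and $g_i$ over feasible sets. The *share* of a set $S$ is
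$$\min_{i\in[d]} g_i(S)/\mathtt{OPT}_i .$$
A feasible set is *$(\alpha,\beta)$-approximate* if its share is at least $\beta$ and $f(S)\ge\alpha\,\mathtt{OPT}_f$. SMFR, introduced by Fazzone et al. (2024), asks for a list of sets that represents all achievable pairs $(\alpha,\beta)$.

**Example 1.** *An agency selects $k$ outreach sites, and $g_i$ counts the members of community $i$ who are reached. A share of $0.9$ means that every community gets 90% of the coverage of a plan designed for it alone. The agency cannot in general compute those $d$ ideal plans.*

Throughout, $\delta=1-1/e$. The algorithm SMFR-Saturate of Fazzone et al. lists $O(1/\varepsilon)$ sets and exceeds the budget by a factor $O(\log(d/\varepsilon))$. It matches every achievable $(\alpha,\beta)$ by a set with ratios $(\delta\alpha-\varepsilon,\delta\beta-\varepsilon)$.

The factor $\delta$ looks removable. With that much extra budget, a single function can be maximized to within $1-\varepsilon$. Moreover, the factor enters their analysis only through estimates of the optima. Trying all $O(1/\varepsilon)^d$ guesses of the values $\mathtt{OPT}_i$ therefore gives a list containing a set of share $\beta-\varepsilon$. We ask what shorter lists can do.

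**Our Contributions.** Suppose that the budget may be exceeded by a factor $L$, and define
$$\rho(\beta)=\beta\max\Big\{\beta,\ 1-\frac1{e+\beta}\Big\}.\tag{1}$$
Then $\delta\beta<\rho(\beta)<\beta$ for $0<\beta<1$, and $\rho(1)=1$. The two branches meet at $\beta\approx0.708$. Fix an achievable share $\beta$ and a target share $\gamma$. The lower bounds below are unconditional in the value oracle model, allow randomization, and use instances with $n$ polynomial in $d$.

- If $\gamma>\delta\beta$ and $2\le L\le d^{1/10}$, an algorithm making at most $2^d$ queries must list $n^{\Omega(\log d/\log L)}$ sets, even under a cardinality constraint (Theorem 1). Thus the share guaranteed by SMFR-Saturate is optimal in polynomial time, for both knapsacks and matroids.
- If $\gamma<\rho(\beta)$ and $L$ is at least $2\ln d$ and a sufficiently large constant, then $n^{O(\log d/\log L)}$ sets suffice under a cardinality constraint. Each takes polynomial time to compute (Theorem 4).
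- If $\gamma>\rho(\beta)$ and $\beta<1$, then $2^{\Omega(d/L)}$ queries or listed sets are needed under a cardinality constraint (Theorem 2). Under a partition matroid, this holds for every $\gamma>\delta\beta$ (Theorem 3).

For $L=C\log d$ with a sufficiently large constant $C$, the resulting list sizes are as follows.

| Target share | Cardinality constraint | Matroid constraint |
|---|---|---|
| $\gamma<\delta\beta$ | $O(1)$ (Fazzone et al.) | $O(1)$ (Fazzone et al.) |
| $\delta\beta<\gamma<\rho(\beta)$ | $n^{\Theta(\log d/\log\log d)}$ | $2^{\Omega(d/\log d)}$ to $2^{O(d)}$ |
| $\rho(\beta)<\gamma<\beta$ | $2^{\Omega(d/\log d)}$ to $2^{O(d)}$ | $2^{\Omega(d/\log d)}$ to $2^{O(d)}$ |

**Paper Organization.** Section 2 discusses earlier work. Section 3 gives the lower bounds, Section 4 gives the matching algorithm, and Section 5 concludes. Appendix A contains the proofs.

## 2 Related Work

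**Submodular Maximization with a Relaxed Budget.** For one monotone function under a cardinality constraint, greedy attains the ratio $\delta$ (Nemhauser et al., 1978). This is optimal with polynomially many queries (Nemhauser & Wolsey, 1978). With a budget factor $L$, the optimal ratio becomes essentially $1-e^{-L}$; see Feldman & Kuhnle (2025). These bounds therefore exclude no constant ratio below one when $L=\Theta(\log d)$. Our basic gadget hides a good set in a symmetric function, following Nemhauser & Wolsey (1978) and Mirrokni et al. (2008). Our contribution is to combine such gadgets so that they defeat both a large budget and a long list.

**Multi-objective Submodular Maximization.** When target values are supplied, Saturate (Krause et al., 2008) and its matroid version (Anari et al., 2019) nearly attain them with a logarithmic budget factor. The set cover hardness of Krause et al. concerns that factor and gives no obstruction once it is granted. Without extra budget, a ratio near $\delta$ is attainable for constantly many objectives (Chekuri et al., 2010), or when $k$ is sufficiently large relative to $d$ (Udwani, 2018; Spaeh & Miyauchi, 2025). Enumerating target vectors, as in Papadimitriou & Yannakakis (2000), gives lists exponential in $d$. We know of no earlier lower bound for the share in Fazzone et al. (2024) at their budget, and of no improvement to it in time subexponential in $d$.

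**Reweighting and Quasi-polynomial Covers.** Sampling gives quasi-polynomial covers for bounded linear payoffs (Althöfer, 1994; Lipton et al., 2003). Lemma 3 is a one-sided analogue for submodular functions. It uses the reweighting method of Littlestone (1988), Clarkson (1995), and Brönnimann & Goodrich (1995). It also uses the known idea of turning a mistake bound into a cover by enumerating the mistakes (Zhang, 2002). Udwani (2018) and Spaeh & Miyauchi (2025) remove large marginal gains by first selecting a few items for each objective. We condition on such items, but there are too many of them to select.

## 3 Hardness of Improving the Share

All our hard instances have $f(S)=|S|$ and a uniform or partition matroid, whose rank we denote by $r$. The lower bounds hold even for the following weak requirement.

**Definition 1.** A *$(\beta,\gamma,L)$-algorithm* is a randomized value oracle algorithm that lists sets of size at most $Lr$. Whenever the instance has a $(1,\beta)$-approximate solution, the list must contain a set of share at least $\gamma$ with probability at least $2/3$. Query counts and list sizes are measured in the worst case.

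**Example 2.** *Informally, split $V$ into $d$ blocks. Arrange that every $k$-set has value about $\delta$ for every $g_i$, and that larger values require many items from block $i$. Now hide a $k$-set in one block $j$ and raise its $g_j$-value to about $1$. This set is optimal for all objectives. An algorithm that cannot find $j$ must invest in most blocks if it wants a single set of share above $\delta$.*

A list of $d$ sets solves this example, so we must hide many objectives at once. Under a cardinality constraint, all of them have to be served by the same $k$ items. This restriction is the source of the intermediate regime.

We first define the gadget. Fix $\xi\in(0,1/12]$ and let $k$ be sufficiently large in terms of $\xi$. Put $q=1-1/k$, $\delta_k=1-q^k$ and $z=\lceil\xi k\rceil$. Note that $\delta\le\delta_k\le3/4$ and $\delta_k\to\delta$. Let
$$\psi(j)=\begin{cases}q^j,&0\le j\le z,\\ q^z\big(1-(j-z)/k\big),&z\le j\le k.\end{cases}$$
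Given disjoint sets $W,P\subseteq V$, numbers $0\le\tau\le\theta\le1-3\xi$, and $Y\subseteq P$ with $|Y|\le k$, define
$$G^Y(S)=\min\Big\{\theta,\ 1-\max\{1-\tau,\,q^{|S\cap W|}\}\;q^{|S\cap(P\setminus Y)|}\;\psi(|S\cap Y|)\Big\}.\tag{2}$$
The common items $W$ can supply value at most $\tau$, the private items $P$ can supply more, and $Y$ is the hidden set.

Call a random set $Y$ *spread* if $\Pr[A\subseteq Y]\le k^{-3|A|}$ for every $A$. A *block* is a set of $k^4$ items. If we independently draw uniform subsets of prescribed sizes at most $k$ from disjoint blocks, then their union is spread, as is any subset of it.

**Lemma 1.** *The function $G^Y$ is normalized, monotone and submodular. Moreover:*

*(a) With $j=|S\cap(W\cup P)|$,*
$$\min\{\tau,1-q^j\}\le G^\emptyset(S)\le\min\{1-q^j,\ \tau+|S\cap P|/k\}.$$

*(b) If $|Y|\ge(1-\xi)k$, then $G^Y(Y)=\theta$.*

*(c) If $Y$ is spread, then $\Pr[G^Y(S)\ne G^\emptyset(S)]\le k^{-\xi k}$ for every fixed $S$.*

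*Proof.* See Appendix A.1. □

A *planting* starts from a fixed *reference instance* and a random seed. The seed determines a set $T$ of at most $k$ objectives, each of which is a gadget $G_i^\emptyset$ plus a nonnegative modular function. The *planted instance* replaces $G_i^\emptyset$ by $G_i^{Y_i}$ for $i\in T$. Each $Y_i$ must be spread conditionally on the seed.

**Lemma 2.** *Suppose that every planted instance has a $(1,\beta)$-approximate solution. Suppose also that each $S$ with $|S|\le Lr$ is assigned a fixed set $U(S)$ of objectives such that:*

*(i) $\Pr[T\subseteq U(S)]\le\pi$;*

*(ii) for $i\in T\setminus U(S)$, the reference value $g_i(S)$ is less than $\gamma$ times the planted optimum $\mathtt{OPT}_i$.*

*Then every $(\beta,\gamma,L)$-algorithm with at most $2^k$ queries has list size at least $\min\{2^k,1/(2\pi)\}$.*

*Proof.* See Appendix A.2. □

In the first construction, the objectives form a prime field and each block is private to an arithmetic progression of them. The hidden set is divided among $\Theta(\log d/\log L)$ blocks. We plant it in the objectives that lie in almost all of the corresponding progressions.

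**Theorem 1.** *Fix $\beta\in(0,1]$ and $\gamma\in(\delta\beta,1]$. There is $c>0$ with the following property. For every sufficiently large prime $d$ and every $2\le L\le d^{1/10}$, there are cardinality-constrained instances with $d\le n\le d^7$ on which every $(\beta,\gamma,L)$-algorithm with at most $2^d$ queries has list size at least $n^{c\log d/\log L}$.*

*Proof.* See Appendix A.3. □

The second construction gives each objective one valuable item, so that $\Omega(k)$ hidden objectives can be served together. These items are easy to find, which reduces the uncertainty about the optima. Balancing the two effects yields $\rho$.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\gamma\in(\rho(\beta),1]$. There is $c>0$ with the following property. Whenever $L\ge1$ and $d/L$ is sufficiently large, there are cardinality-constrained instances with $n\le d^5$ on which every $(\beta,\gamma,L)$-algorithm with at most $2^{cd/L}$ queries has list size at least $2^{cd/L}$.*

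*Proof.* See Appendix A.4. □

A partition matroid provides separate budgets, so the valuable items are unnecessary.

**Theorem 3.** *Fix $\beta\in(0,1]$ and $\gamma\in(\delta\beta,1]$. There is $c>0$ with the following property. Whenever $L\ge1$ and $d/L$ is sufficiently large, there are partition matroid instances with $n\le d^5$ on which every $(\beta,\gamma,L)$-algorithm with at most $2^d$ queries has list size at least $2^{cd/L}$.*

*Proof.* See Appendix A.5. □

## 4 The Reweight-Saturate Framework

In this section the constraint is $|S|\le k$, and $n,d\ge2$. Time counts oracle calls and arithmetic operations. We first show that when marginal gains are small, a quasi-polynomial list approximately dominates every feasible set in all objectives at once.

**Lemma 3.** *Let $\eta\in(0,1)$ and $\ell\ge2$. Let $u_1,\dots,u_d:2^V\to[0,1]$ be monotone and submodular, with all single-item marginal gains at most $1/(\eta k)$. Put $M=n^{4\eta^{-2}\log_\ell(d+1)}$. In deterministic time $M\cdot\mathrm{poly}(n,d)$, one can compute a family $\mathcal C$ of at most $M$ sets, each of size $O(\ell\eta^{-2}(k/\eta+\ln d))$, with the following property. For every $X$ with $|X|\le k$, some $S\in\mathcal C$ satisfies $u_i(S)\ge u_i(X)-\eta$ for all $i$.*

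*Proof.* See Appendix A.6. □

A general objective $g_i$ has small marginal gains after conditioning on a short greedy prefix $H_i$. Lemma 3 then provides a set $S$ for which every $g_i(S\cup H_i)$ is large. We cannot afford to add all the prefixes to $S$, but we can use them in two other ways.

First, if $g_i(H_i)$ is small, then $S$ is already good for $g_i$. If it is large, then greedy estimates $\mathtt{OPT}_i$ to a ratio better than $\delta$. This gives the second branch of Eq. 1.

Second, adding a feasible set of share $\beta$ to $S$ raises every $g_i$ to almost $\beta\,g_i(S\cup H_i)$. These computable values are therefore valid targets for Saturate, which gives the first branch.

**Algorithm 1: Reweight-Saturate**

*Input:* $f,g_1,\dots,g_d$, budget $k$, budget factor $L$, error $\varepsilon$. *Result:* a list $\mathcal S$.

1. Set $\eta=\varepsilon/6$ and $\ell=\sqrt L$. Obtain $S_f$ by $\lceil k\ln(1/\varepsilon)\rceil$ greedy steps on $f$.
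2. If $k\le\log_\ell d$, return all sets $X\cup S_f$ with $|X|\le k$.
3. For each $i$, run $k$ greedy steps on $g_i$. Let $O_i$ be the value reached, and let $H_i$ consist of the first $\lfloor\eta k\rfloor$ items.
4. Compute $\mathcal C$ by Lemma 3 for $u_i(S)=\min\{1,\ g_i(S\cup H_i)/(2O_i)\}$.
5. For every $S\in\mathcal C$ and every multiple $b$ of $\eta$ in $(0,1]$:
   - set $t_i=b\max\{O_i,\ g_i(S\cup H_i)/(1+\eta)\}$ for each $i$;
   - extend $S$ to $S'$ by $\lceil k\ln(d/\eta)\rceil$ greedy steps on $\sum_i\min\{1,g_i(\cdot)/t_i\}$;
   - add $S'\cup S_f$ to $\mathcal S$.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds under a cardinality constraint whenever $L\ge\max\{2\ln d,C_\varepsilon\}$. Reweight-Saturate is deterministic and runs in time $N\cdot\mathrm{poly}(n,d)$, where*
$$N=O(1/\varepsilon)\cdot n^{O(\varepsilon^{-2}\log d/\log L)}.$$
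*Its list has three properties: (1) $|\mathcal S|\le N$; (2) every listed set has size at most $Lk$; (3) if a feasible set has share at least $\beta$, then some listed set has share at least $\rho(\beta)-\varepsilon$ and utility at least $(1-\varepsilon)\mathtt{OPT}_f$.*

*Proof.* See Appendix A.7. □

In particular, if one feasible set is optimal for every objective, the list contains a set within $1-\varepsilon$ of all the optima. That member cannot in general be identified efficiently, since doing so would give a list of size one and contradict Theorem 1.

If $L=d^\lambda$ for a fixed $\lambda\in(0,1)$, the running time is polynomial for fixed $\varepsilon$. By Theorem 2, the polynomial-time threshold under a cardinality constraint is then exactly $\rho(\beta)$. For $2\ln d\le L=d^{o(1)}$, it is exactly $\delta\beta$.

## 5 Conclusion and Future Work

In the value oracle model and at a logarithmic budget factor, the share guaranteed by SMFR-Saturate is optimal in polynomial time for every fixed $\beta$. Under a matroid, any fixed improvement costs $2^{\Omega(d/\log d)}$. Under a cardinality constraint, improvements cost quasi-polynomial time up to $\rho(\beta)$ and $2^{\Omega(d/\log d)}$ beyond it.

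Theorems 1 and 2 apply to general knapsacks, but Theorem 4 does not. The quasi-polynomial threshold for knapsacks thus lies between $\delta\beta$ and $\rho(\beta)$, and its value remains open. We also leave open whether the same thresholds hold for explicitly given coverage functions.

## A Proofs of Lemmas and Theorems

We write $S+v=S\cup\{v\}$ and $g(A\mid S)=g(A\cup S)-g(S)$.

### A.1 Proof of Lemma 1

The decrement $\psi(j)-\psi(j+1)$ equals $q^{\min\{j,z\}}/k$. Hence $\psi$ is nonnegative, nonincreasing and convex. So are $j\mapsto q^j$ and $j\mapsto\max\{1-\tau,q^j\}$. Each of the three factors in Eq. 2 is therefore a nonnegative, nonincreasing, supermodular set function.

This class is closed under products. Indeed, for two such functions $A,B$, adding $v$ decreases the product by
$$\big(A(S)-A(S+v)\big)B(S)+A(S+v)\big(B(S)-B(S+v)\big),$$
and all four factors here are nonnegative and nonincreasing in $S$. Subtracting the product from one and truncating at $\theta$ gives a monotone submodular function. Its value at $\emptyset$ is zero.

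(a) For $Y=\emptyset$, the product equals $\max\{(1-\tau)q^{|S\cap P|},q^j\}$. This is at most $\max\{1-\tau,q^j\}$. It is at least $q^j$, and at least $1-\tau-|S\cap P|/k$ by Bernoulli's inequality. Since $\tau\le\theta$, both bounds follow.

(b) Since $z\le2\xi k$, we have $\psi(|Y|)\le1-(|Y|-z)/k\le3\xi\le1-\theta$.

(c) Bernoulli's inequality gives $\psi(j)\le q^j$, so $G^\emptyset\le G^Y\le\theta$. If $|S\cap P|\ge k^2$, then $q^{|S\cap P|}\le e^{-k}\le3\xi$, and both values equal $\theta$. Otherwise, the values can differ only if $|S\cap Y|>z$. A union bound over the $z$-subsets of $S\cap P$ bounds the probability of this by $k^{2z}k^{-3z}\le k^{-\xi k}$. □

### A.2 Proof of Lemma 2

Let $N$ be the list size, and assume $N\le2^k$. Fix the algorithm's coins so that it succeeds with probability at least $2/3$ over the planting. On the reference instance it now queries or lists at most $2^{k+1}$ fixed sets.

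Condition on the seed and apply Lemma 1(c). The planted and reference instances agree on all these sets, except with probability at most $2^{k+1}\cdot k\cdot k^{-\xi k}$. This is at most $1/6$ for large $k$.

When they agree, the algorithm follows the same execution and returns the same list, and the listed sets have their reference values. By (ii), success then requires $T\subseteq U(S)$ for a listed set $S$. By (i), we obtain $2/3\le1/6+N\pi$. □

### A.3 Proof of Theorem 1

**Parameters.** Set
$$\xi=\min\{(\gamma-\delta\beta)/5,\ 1/12\},\qquad\theta=1-3\xi,\qquad\tau=\beta\delta_k.\tag{3}$$
Then $\tau\le3/4\le\theta$. For large $k$, Lemma 1(a) gives
$$|S\cap P|<\xi k\ \Longrightarrow\ G^\emptyset(S)<\beta\delta_k+\xi\le\gamma-3\xi\le\gamma\theta.\tag{4}$$
Let
$$w=\Big\lfloor\frac{\xi d}{2L}\Big\rfloor,\qquad p=\frac wd,\qquad s=\Big\lfloor\frac{\ln d}{4\ln(8L/\xi)}\Big\rfloor,\qquad k=sd.$$
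For large $d$ we have $w\ge1$, $1\le s\le\ln d$, and $s=\Omega(\log d/\log L)$. Also $p/2\ge\xi/(8L)$, so
$$(p/2)^s\ge d^{-1/4}.\tag{5}$$

**Reference instance.** Index the objectives by $\mathbb F_d$. For each $(a,b)\in\mathbb F_d^*\times\mathbb F_d$, create a block labelled by the progression $\{aj+b:1\le j\le w\}$. Thus $n=d(d-1)k^4\le d^7$. Let $P_i$ be the union of the blocks whose label contains $i$, and let $W_i=V\setminus P_i$. Let $g_i$ be the gadget $G_i^\emptyset$ on $(W_i,P_i)$. The constraint is $|S|\le k$.

**Planting.** The seed consists of $s$ independent uniformly random blocks, with labels $Z_1,\dots,Z_s$. From each block that was drawn $m$ times, take a uniform subset of $md$ items. The union $X$ of these subsets has size $k$ and is spread given the seed. Put
$$T=\{i:\ i\in Z_t\text{ for at least }(1-\xi)s\text{ indices }t\},\qquad Y_i=X\cap P_i .$$
Note that $|T|\le d\le k$.

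For $i\in T$ we have $|Y_i|\ge(1-\xi)k$, so $g_i(X)=\theta=\mathtt{OPT}_i$ by Lemma 1(b). For $i\notin T$, Lemma 1(a) gives $\mathtt{OPT}_i\le\delta_k$ and $g_i(X)\ge\beta\delta_k$. Hence $X$ is $(1,\beta)$-approximate.

**A fixed set rarely serves $T$.** For $|S|\le Lk$, let $U(S)=\{i:|S\cap P_i|\ge\xi k\}$. Eq. 4 gives condition (ii) of Lemma 2. Every item lies in exactly $w$ of the sets $P_i$, so $|U(S)|\le wL/\xi\le d/2$.

We use two-point sampling (Chor & Goldreich, 1989). A uniform invertible affine map sends two distinct points to a uniform pair of distinct points. A random label $Z$ therefore contains a given point with probability $p$, and two given points with probability $w(w-1)/(d(d-1))\le p^2$. For a fixed nonempty $R\subseteq\mathbb F_d$, the variable $|R\cap Z|$ thus has mean $p|R|$ and variance at most $p|R|$. Chebyshev's inequality gives
$$\Pr\big[|R\cap Z|<p|R|/2\big]\le\frac4{p|R|}.\tag{6}$$

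Start from $R_0=\mathbb F_d\setminus U(S)$ and reveal the labels in order. Call step $t$ *bad* if $|R_{t-1}\cap Z_t|<p|R_{t-1}|/2$. Put $R_t=R_{t-1}$ after a bad step, and $R_t=R_{t-1}\cap Z_t$ otherwise.

In every outcome $|R_t|\ge(d/2)(p/2)^t>0$, so $p|R_{t-1}|\ge d^{3/4}$ by Eq. 5. By Eq. 6, each step is bad with probability at most $4d^{-3/4}$, conditionally on all earlier steps.

If at most $\xi s$ steps are bad, every member of the nonempty set $R_s$ lies in $T\setminus U(S)$. A union bound over the possible sets of bad steps now gives, for large $d$,
$$\Pr[T\subseteq U(S)]\le2^s\big(4d^{-3/4}\big)^{\xi s}\le d^{-\xi s/2}.$$
Since $2^d\le2^k$, Lemma 2 applies. The list size is at least $\frac12d^{\xi s/2}\ge n^{\xi s/28}$. □

### A.4 Proof of Theorem 2

**Parameters.** The function
$$\varphi(h)=\frac{\beta(h+\delta)}{h+\delta+h/\beta}$$
is continuous and decreasing for $h\ge0$. Substitution gives
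$$\varphi(\beta/e)=\beta\Big(1-\frac1{e+\beta}\Big),\qquad\varphi\big(\delta(1-\beta)/\beta\big)=\beta^2.$$
Hence $\varphi(h^*)=\rho(\beta)$ for $h^*=\min\{\beta/e,\ \delta(1-\beta)/\beta\}>0$.

Fix $h\in(0,h^*)$ with $\varphi(h)<\gamma$. Then $\delta+h/\beta<1$ and $\beta(h+\delta)<\delta$. We can therefore fix $\xi\in(0,1/12]$ such that
$$\delta+h/\beta<1-3\xi,\qquad\beta(h+\delta)<1-e^{\xi-1}.$$
Set $k=\lfloor d/(2L)\rfloor$, $s=\lfloor\xi k\rfloor$, $\tau=\beta(h+\delta_k)$ and $\theta=\delta_k+h/\beta$. For large $k$,
$$\tau\le1-q^{k-s}\le\theta\le1-3\xi,\qquad\tau<\gamma(h+\theta),\qquad h+\tau=\beta(h+\theta).\tag{7}$$

**Reference instance.** The ground set consists of $d$ blocks $P_1,\dots,P_d$, a common set $W$ of $k$ items, and $d$ further items $v_1,\dots,v_d$. Thus $n\le d^5$. The constraint is $|S|\le k$, and
$$g_i(S)=h\cdot\mathbf 1[v_i\in S]+G_i^\emptyset(S),$$
where $G_i$ is the gadget on $(W,P_i)$.

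**Planting.** The seed is a uniform $s$-subset $T$ of $[d]$. For $i\in T$, let $Y_i$ be a uniform $(k-1)$-subset of $P_i$. Let $X$ consist of $\{v_i:i\in T\}$ and $k-s$ items of $W$. By Lemma 1(a) and Eq. 7, every gadget has value at least $\tau$ at $X$.

For $i\notin T$ we have $\mathtt{OPT}_i\le h+\delta_k=\tau/\beta$. For $i\in T$, the set $Y_i+v_i$ shows that $\mathtt{OPT}_i=h+\theta$, and $g_i(X)\ge h+\tau=\beta\,\mathtt{OPT}_i$. Hence $X$ is $(1,\beta)$-approximate.

**A fixed set rarely serves $T$.** For $|S|\le Lk$, let $U(S)$ consist of those $i$ for which $S$ meets $P_i+v_i$. Then $|U(S)|\le Lk\le d/2$, so $\Pr[T\subseteq U(S)]\le2^{-s}$. For $i\in T\setminus U(S)$, we have $g_i(S)\le\tau<\gamma\,\mathtt{OPT}_i$ by Eq. 7.

By Lemma 2, an algorithm with at most $2^k$ queries has list size at least $2^{s-1}$. Both $k$ and $s-1$ are $\Omega(d/L)$. □

### A.5 Proof of Theorem 3

Use the parameters in Eq. 3, with $k=d$, $m=\lceil2L/\xi\rceil$ and $s=\lfloor d/m\rfloor$. The matroid has $s$ parts, each with capacity $k$ and consisting of $m$ blocks. Its rank is $sk$, and $n=smk^4\le d^5$.

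Each block $P$ has one objective: the gadget on $(W,P)$, where $W$ is the rest of its part. The remaining $d-sm$ objectives equal $f$.

The seed selects one uniform block in each part, independently, and $T$ is the set of their objectives. Plant a uniform $k$-subset in each selected block. The union $X$ of these subsets is a base. It attains the optimum $\theta$ of every objective in $T$. Every other gadget has optimum at most $\delta_k$ and value at least $\beta\delta_k$ at $X$. Hence $X$ is $(1,\beta)$-approximate.

For $|S|\le Lsk$, let $U(S)$ consist of the objectives whose blocks contain at least $\xi k$ items of $S$. Eq. 4 gives condition (ii) of Lemma 2. If $m_j$ of these blocks lie in part $j$, then $\sum_jm_j\le Ls/\xi\le sm/2$. The inequality of arithmetic and geometric means gives
$$\Pr[T\subseteq U(S)]=\prod_{j=1}^s\frac{m_j}m\le2^{-s}.$$
By Lemma 2, the list size is at least $2^{s-1}=2^{\Omega(d/L)}$. □

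### A.6 Proof of Lemma 3

Put $K=2k/\eta$, $\kappa=\eta^2/2$ and $\mu=\kappa/(2\ell)$. Define
$$D_i(S)=\{v\in V:\ u_i(v\mid S)\ge1/K\}.$$
By submodularity, $D_i(S)$ shrinks as $S$ grows.

**One set for each weighting.** Given positive item weights $w$, we construct a set $S(w)$ such that
$$w\big(D_i(S(w))\big)\le\mu\,w(V)\quad\text{for all }i.\tag{8}$$
Call $i$ *open* at $S$ if $w(D_i(S))>\mu\,w(V)$. An index that is not open never becomes open as $S$ grows. Let
$$\Phi(S)=\sum_{i\text{ open at }S}2^{-Ku_i(S)}.$$
Adding an item drawn proportionally to $w$ increases no term. With probability at least $\mu$, it reduces any given term to at most half its value. So while $\Phi(S)>0$, some item $v$ satisfies $\Phi(S+v)\le(1-\mu/2)\Phi(S)$.

Starting from $\emptyset$, add such items until no index is open. Initially $\Phi\le d$, and $\Phi\ge2^{-K}$ as long as an index is open. Hence
$$|S(w)|\le1+\frac2\mu(K+\ln d)=O\big(\ell\eta^{-2}(k/\eta+\ln d)\big).$$
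Every step adds a new item, so the construction takes polynomial time.

**A tree of weightings.** The root has all weights equal to one. A node $w$ has $d$ children, where child $i$ multiplies the weights on $D_i(S(w))$ by $\ell$. Let $\mathcal C$ consist of the sets $S(w)$ at all nodes of depth at most $t^*=\lfloor(2/\kappa)\log_\ell n\rfloor$. There are at most $(d+1)^{t^*}\le M$ such nodes.

By Eq. 8, passing to a child multiplies the total weight by at most
$$1+(\ell-1)\mu=1+\frac\kappa2\Big(1-\frac1\ell\Big)\le\ell^{\kappa/2}.\tag{9}$$

**Correctness.** Suppose that no member of $\mathcal C$ works for some $X$ with $|X|\le k$. At a node with set $S=S(w)$, choose $i$ with $u_i(S)<u_i(X)-\eta$. Then
$$\eta<\sum_{v\in X}u_i(v\mid S)\le\frac{|X\cap D_i(S)|}{\eta k}+\frac\eta2,$$
so $|X\cap D_i(S)|>\kappa k$. Move to child $i$.

Starting at the root, we can make $t=t^*+1$ such moves. Each multiplies the weights of more than $\kappa k$ items of $X$ by $\ell$. Some item of $X$ therefore ends with weight at least $\ell^{\kappa t}$. By Eq. 9, the total weight is at most $n\ell^{\kappa t/2}$. It follows that $t\le(2/\kappa)\log_\ell n$, which contradicts the choice of $t^*$. □

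### A.7 Proof of Theorem 4

We use the greedy bound of Nemhauser et al. (1978). If $F$ is monotone submodular, $|X|\le k$, and $j$ greedy steps extend $S$ to $S'$, then
$$F(S')\ge(1-e^{-j/k})F(S\cup X)+e^{-j/k}F(S).\tag{10}$$
In particular, $f(S_f)\ge(1-\varepsilon)\mathtt{OPT}_f$ and $\mathtt{OPT}_i/2\le O_i\le\mathtt{OPT}_i$.

If the algorithm stops at step 2, it lists at most $(n+1)^k=n^{O(\log d/\log L)}$ sets, including a superset of every feasible set. Since $\rho(\beta)\le\beta$, all claims hold for large $C_\varepsilon$. Assume from now on that $\ln d<k\ln\ell$.

**Size and running time.** Greedy gains are nonincreasing, and $|H_i|+1\le k$. The gain of the first item chosen after $H_i$ is therefore at most $\mathtt{OPT}_i/(|H_i|+1)\le\mathtt{OPT}_i/(\eta k)$. So all marginal gains of $u_i$ are at most $1/(\eta k)$, and Lemma 3 applies. This gives the bounds on list size and time.

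Each listed set has size at most
$$O\big(k\varepsilon^{-3}\sqrt L\ln L\big)+k\ln(d/\eta)+k\ln(1/\varepsilon)+2.$$
For large $C_\varepsilon$, this is at most $Lk/2+k\ln d\le Lk$.

**Choice of the listed set.** Let $X$ be feasible with share at least $\beta$. If $\beta<\eta$, then $\rho(\beta)-\varepsilon<0$ and any listed set will do. Otherwise, let $b$ be the largest multiple of $\eta$ not exceeding $\beta$, and let $S\in\mathcal C$ be the set that Lemma 3 provides for $X$.

Rescaling an objective does not affect the algorithm, so assume $\mathtt{OPT}_i=1$ for all $i$. Since $g_i(X)\le1\le2O_i$, we have $u_i(X)\ge g_i(X)/(2O_i)$. Consequently,
$$g_i(S\cup H_i)\ge g_i(X)-2\eta O_i\ge b-2\eta.\tag{11}$$

**The targets are attainable.** By submodularity, a uniform $k$-subset of a set $A$ with $|A|\ge k$ has expected value at least $(k/|A|)g_i(A)$. As $|X\cup H_i|\le(1+\eta)k$, it follows that
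$$g_i(X\cup H_i)\le1+\eta\le\frac{1+\eta}b\,g_i(X).$$
By monotonicity and submodularity,
$$\begin{aligned}g_i(S\cup H_i)&\le g_i(S\cup X)+g_i(H_i\mid X)\\&\le g_i(S\cup X)+\Big(\frac{1+\eta}b-1\Big)g_i(X)\le\frac{1+\eta}b\,g_i(S\cup X).\end{aligned}$$
Also $g_i(S\cup X)\ge b\ge bO_i$. Thus $g_i(S\cup X)\ge t_i$ for all $i$.

The function maximized in step 5 therefore equals $d$ at $S\cup X$. By Eq. 10, its value at $S'$ is at least $d-\eta$. Hence
$$g_i(S')\ge(1-\eta)t_i\quad\text{for all }i.\tag{12}$$

**The share.** Fix $i$, and write $a=g_i(S')$ and $h=g_i(H_i)\le1$. Eqs. 11 and 12 give
$$a\ge\frac{1-\eta}{1+\eta}\,b\,\max\{0,b-2\eta\}\ge b^2-4\eta.\tag{13}$$

At least $(1-\eta)k$ greedy steps follow $H_i$ in step 3. By Eq. 10,
$$O_i\ge1-e^{\eta-1}(1-h)\ge1-\frac{1-h}e-\eta.$$
Since $t_i\ge bO_i$, Eq. 12 yields
$$a\ge b\Big(1-\frac{1-h}e\Big)-2\eta.\tag{14}$$
Subadditivity and Eq. 11 give $h\ge b-2\eta-g_i(S)\ge b-2\eta-a$. Substituting this into Eq. 14, we obtain
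$$a\Big(1+\frac be\Big)\ge\frac{b(e-1+b)}e-3\eta,$$
and therefore
$$a\ge b\Big(1-\frac1{e+b}\Big)-3\eta.\tag{15}$$

Eqs. 13 and 15 give $a\ge\rho(b)-4\eta$. Both branches of $\rho$ have derivative in $[0,2]$ on $[0,1]$, and $0\le\beta-b<\eta$. Hence $a\ge\rho(\beta)-6\eta=\rho(\beta)-\varepsilon$. This holds for every $i$, so the listed set $S'\cup S_f$ has the required share and utility. □
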